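# Convexified Minty Vector Variational Inequality, Scalarization and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solution of the convexified Minty vector variational inequality solves a scalar Minty inequality for some weight. We determine the cost of not knowing this weight. Suppose that a Lipschitz operator with $l\ge2$ criteria on a compact convex subset of $\mathbb R^n$ admits such a solution. The worst-case number of evaluations needed to solve the Stampacchia vector inequality within $\varepsilon$ has exact order $\varepsilon^{-2l}$ when $n\ge\varepsilon^{-2}$. For each $\eta>0$ and all $n$ above a constant, it equals $\varepsilon^{-2(l-1)}\min\{n,\varepsilon^{-2}\}$ up to a factor $\varepsilon^{-\eta}$. Thus exhaustive search over the weights is essentially optimal.

For the Jacobian of two objectives it is not. A randomized method using values and gradients needs $\varepsilon^{-1}$ evaluations, up to a polynomial in $n$ and $\log(1/\varepsilon)$. The exponent $1$ is optimal among bounds polynomial in $n$.

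## 1. Introduction

Let $K\subseteq\mathbb R^n$ be compact and convex and let $F:K\to\mathbb R^n$. A solution $x^*\in K$ of the Minty inequality

$$MVI(F,K)\qquad \langle F(y),y-x^*\rangle\ge0,\quad\forall y\in K,$$

serves two purposes. If $F=f'$, it minimizes $f$, whether or not $f$ is convex. Moreover, for Lipschitz $F$ its mere existence makes the Stampacchia inequality

$$VI(F,K)\qquad \langle F(x),y-x\rangle\ge0,\quad\forall y\in K,$$

tractable. The extragradient method [12] reaches accuracy $\varepsilon$ after $O(\varepsilon^{-2})$ evaluations [6], and Anagnostides, Farina, Sandholm and Zhang [1] recently obtained a bound polynomial in $n$ and $\log(1/\varepsilon)$. For general Lipschitz operators the cost is exponential in $n$ [10, 16].

For vector problems, research has concentrated on the first purpose. Giannessi's Minty vector inequality [8] characterizes efficiency under convexity or pseudoconvexity [5, 18]. Crespi, Ginchev and Rocca [4] showed that this fails for arbitrary objectives. They studied a *convexified* inequality, whose solutions are always weakly efficient, and proved that it amounts to a scalar Minty inequality for some weighted sum of the criteria.

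We ask how well the convexified inequality serves the second purpose. The weight is not part of the data, so the scalar algorithms do not apply directly. One can try all weights in a fine grid, and the question is whether a good weight can be found more cheaply. For general operators the answer is negative, even when a proper solution exists. In particular, the theorem of [1] has no analogue for two criteria.

For Jacobians of two objectives the answer is positive. We obtain the order $\varepsilon^{-1}$, up to factors polynomial in $n$ and $\log(1/\varepsilon)$. The standard bound for Pareto critical points is $O(\varepsilon^{-2})$ [7]. Without a Minty assumption, the exponent $2$ is optimal for unconstrained smooth problems [3], even in fixed dimension $n\ge6$ [15].

Sec. 2 fixes the model and analyzes grid search. Sec. 3 prepares a geometric tool, which Sec. 4 uses to prove that grid search is optimal. Sec. 5 treats bicriteria optimization, and Sec. 6 compares the results.

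## 2. Vector Variational Inequalities and Approximate Solutions

Let $l\ge2$, let $C\subseteq\mathbb R^l$ be a closed, convex, pointed cone, and fix $e\in\operatorname{int}C$. With $C^*$ the positive polar cone, the set of weights

$$\Lambda:=\{\lambda\in C^*\mid\langle\lambda,e\rangle=1\}$$

is compact and convex, of dimension $d:=l-1$. For $F:K\to\mathbb R^{l\times n}$ put $F_\lambda:=\lambda^\top F$ and

$$\Omega(x):=\{F(x)(y-x)\mid y\in K\},\qquad \Theta(x):=\{F(y)(y-x)\mid y\in K\}.$$

**Definition 1** [4]. *A point $x^*\in K$ solves the convexified Minty vector variational inequality when*

$$CMVVI(F,K)\qquad \operatorname{conv}\Theta(x^*)\cap(-\operatorname{int}C)=\emptyset.$$

*It is a proper solution when the closed convex cone generated by $\Theta(x^*)$ meets $-C$ only at $0$.*

We use two known results.

**Proposition 1** [4, Lemmas 1 and 2]. *A point solves $CMVVI(F,K)$ if and only if it solves $MVI(F_\lambda,K)$ for some $\lambda\in\Lambda$. If $\lambda\in\operatorname{int}C^*$, it is a proper solution.*

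**Proposition 2** [9; 11, Theorem 4.1]. *Let $S\subseteq\mathbb R^n$ be a convex body. A hyperplane through its centroid leaves at least a third of the volume on each side. In suitable affine coordinates the centroid is $0$ and $B(0,1)\subseteq S\subseteq B(0,n)$.*

**Definition 2.** *A point $x\in K$ is an $\varepsilon$-solution of the Stampacchia vector variational inequality when*

$$VVI_\varepsilon(F,K)\qquad (\Omega(x)+\varepsilon e)\cap(-\operatorname{int}C)=\emptyset.$$

Since $\Omega(x)$ is convex, this means that the *gap*

$$\min_{\lambda\in\Lambda}\max_{y\in K}\langle F_\lambda(x),x-y\rangle$$

is at most $\varepsilon$.

A problem is *normalized* if $\operatorname{diam}K\le1$ and every $F_\lambda$, $\lambda\in\Lambda$, is $1$-Lipschitz and bounded by $1$ in the Euclidean norm. An algorithm knows $K$ and may evaluate $F$ at points of $K$. Only these queries are counted.

**Definition 3.** *$Q(n,\varepsilon)$ is the least number of queries with which a randomized algorithm finds an $\varepsilon$-solution, with probability at least $2/3$, for every normalized problem in $\mathbb R^n$ such that $CMVVI(F,K)$ has a solution.*

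Throughout, $\varepsilon$ is sufficiently small. Positive constants $c,c'$ and the constants in $O(\cdot)$ may depend on $C$ and $e$, but not on $n$ or $\varepsilon$.

**Theorem 1.** *Deterministic algorithms give*

$$Q(n,\varepsilon)\le c\,\varepsilon^{-2(l-1)}\min\{\varepsilon^{-2},\,n\log(1/\varepsilon)\}.$$

*Proof.* Let $x^*$ solve $MVI(F_{\lambda^*},K)$. Since $\Lambda$ spans $\mathbb R^l$, a fixed net of $O(\varepsilon^{-2d})$ weights contains some $\lambda$ for which $\Phi:=F_\lambda$ satisfies

$$\langle\Phi(y),y-x^*\rangle\ge-\varepsilon^2/24,\quad\forall y\in K.\tag{1}$$

We run a scalar method for each weight of the net. It remains to check that the methods of [6] and [1] tolerate the error in (1).

Let $\Pi$ be the projection on $K$ and $y=\Pi(x-\Phi(x)/2)$, where $x\in K$. The projection inequality gives

$$\max_{v\in K}\langle\Phi(y),y-v\rangle\le3|x-y|,\qquad\langle\Phi(y),x-y\rangle\ge|x-y|^2.$$

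Hence $|x-y|>\varepsilon/3$ unless $y$ is an $\varepsilon$-solution.

The extragradient point $x^+=\Pi(x-\Phi(y)/2)$ satisfies the standard estimate

$$|x^+-x^*|^2\le|x-x^*|^2-\tfrac34|x-y|^2-\langle\Phi(y),y-x^*\rangle.$$

Each unsuccessful step lowers $|x-x^*|^2$ by at least $\varepsilon^2/24$, so $O(\varepsilon^{-2})$ steps suffice.

Alternatively, work in the affine hull of $K$, start with $S=K$, and let $x$ be the centroid of $S$. After an unsuccessful step keep only $\{v\in S\mid\langle\Phi(y),x-v\rangle\ge0\}$. This removes at least a third of the volume. It preserves $x^*+\frac{\varepsilon^2}{15}(K-x^*)$, because $\frac19-\frac1{24}>\frac1{15}$. So $O(n\log(1/\varepsilon))$ steps suffice. ∎

## 3. Random Tubes

For lower bounds we draw the problem at random. We may then fix the algorithm's random bits and count its output as a last query. The idea of forcing an algorithm to follow a long tube comes from Hirsch, Papadimitriou and Vavasis [10]; see also [16, 17]. We need it for a curve and for a surface. All constants in this section are absolute.

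Let $E$ be the orthogonal sum of a line $\mathbb Rv_*$, $|v_*|=1$, and of $m$-dimensional spaces $E_a$, $a\in(\mathbb Z/30\mathbb Z)^2$. For $z\in\mathbb Z^2$ choose independent uniform unit vectors $v_z\in E_{z\bmod30}$. Put $b(s)=\exp(-1/(4-s^2))$ for $|s|<2$, and $b(s)=0$ otherwise. For $p=(\nu,\theta)\in\mathbb R^2$ let $\tilde\sigma(p)$ be the unit vector in the direction of

$$\sum_zb(\nu-z_1)\,b(\theta-z_2)\,v_z.$$

Set $\sigma(p)=\cos\alpha(\theta)\,v_*+\sin\alpha(\theta)\,\tilde\sigma(p)$, where $\alpha$ is smooth and nondecreasing, $\alpha=0$ for $\theta\le1$, and $\alpha=\pi/2$ for $\theta\ge2$.

For $-2\le\theta\le T$ we consider two objects, each with a scale $R$.

* The *curve* is $\gamma(p)=\rho(\theta)\sigma(p)\in E$, with $\nu=0$ and $R=1$. Here $\rho$ is smooth and nondecreasing, $\rho(\theta)=\theta$ for $\theta\le3$, and $\rho(\theta)=4$ for $\theta\ge5$.
* The *surface* is $\gamma(p)=(\nu,\theta\sigma(p))\in\mathbb R\times E$, with $-T\le\nu\le2T$ and $R=\theta+3$.

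The *tube* consists of the points $w=\gamma(p)+v$, where $v$ is normal to $\gamma$ at $p$ and $|v|\le4rR$. We call $p$ a parameter of $w$. Distances between parameters are taken in the maximum norm.

On a parameter square of side $20$, the vectors $v_z$ involved are orthonormal. There $\tilde\sigma$ is an embedding: since $(\log b)''<0$, the ratios of adjacent coefficients determine $p$ smoothly. The map $\gamma$ is also an embedding there. Its parameter is recovered from the first coordinate and signed length for the surface, and from the signed length or direction for the curve.

Up to isometries, these pieces of $\gamma$, divided by the local value of $R$, form with their limits as $\theta\to\infty$ a compact family of smooth embeddings. The tubular neighbourhood theorem therefore applies uniformly. For small $r$, the tube over each square is embedded, and the derivatives of order $j=1,2$ of $p(w)$ and $v(w)/R$ are $O(R^{-j})$.

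Call an oracle *local* if its answer off the tube does not involve the $v_z$, while its answer at a point with parameter $p$ involves only $p$ and the $v_z$ within distance $2$ of $p$.

**Lemma 1.** *There are constants $c,r_0$ with the following property. Let $r\le r_0$, let $T$ be large, and assume*

$$(cr)^{m-3}\le T^{-5}.\tag{2}$$

*Let an algorithm make $q\le T$ queries to a local oracle. With probability at least $9/10$, the tube is embedded and the parameters of all queries in it are covered by squares $[a-h,a+h]\times[-h,h]$, $h\ge1$, whose sizes $h$ sum to $O(q)$.*

*Proof.* Only $O(T^2)$ lattice points matter. Say that $w$ *touches* $z$ if its projection on $E_{z\bmod30}$ is nonzero and makes an angle at most $c'r$ with $v_z$, where $c'$ is a large constant. If $w$ is independent of $v_z$, this has probability at most $(c'r)^{m-1}$. A point of the tube with $\theta\ge2$ touches the lattice point nearest to its parameter.

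Suppose that one point has parameters $p,p'$ more than $10$ apart, with $\theta\le\theta'$. Then $\theta'\ge2$, since otherwise the first coordinate would separate the two parts of the tube. Let $p''$ be a nearest point to $p$ in a fixed $r$-net, and $z'$ the lattice point nearest to $p'$. Then $\gamma(p'')$ touches $z'$, although it is independent of $v_{z'}$. A union bound shows that this has probability $O(T^4)(cr)^{m-3}$. The same bound lets us assume that distinct $v_z$ in one space make angles larger than $2c'r$. Then no point touches more than $900$ lattice points.

Now simulate the oracle, revealing the $v_z$ gradually. At a query $w$, reveal the lattice points within distance $3$ of any previously revealed point that $w$ touches. Also reveal those within distance $6$ of $(w_0,0)$, where $w_0$ is the first coordinate for the surface and $0$ for the curve. Answer using only the part of the tube determined by revealed vectors.

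Unrevealed vectors remain independent of this simulation. Thus, except with probability $O(qT^2)(cr)^{m-1}$, no query touches a previously unrevealed point. In that case all simulated answers are correct.

Only $O(q)$ lattice points are revealed. Join two of them when their distance is at most $3$. Every component comes within distance $6$ of the line $\theta=0$, so a component with $s$ points lies in a square of the stated form of size $O(s)$. Every parameter queried is within distance $1$ of a revealed point. ∎

Condition (2) holds with $m=O(\log T)$ when $r$ is a small constant. It holds with a constant $m$ when $r$ is a fixed negative power of $T$.

**Lemma 2.** *Under the conditions of Lemma 1 there is a random map $g:E\to E$, bounded by $24$, $O(1/r)$-Lipschitz and vanishing for $|w|\ge5$, with the following property. For a small constant $c'$, an algorithm making at most $c'T$ evaluations of $g$ queries, with probability at least $9/10$, only points with $|w+g(w)|\ge r$.*

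*Proof.* Use the curve, with unit tangent $\tau$. Put $g=0$ off the tube, and everywhere if the tube is not embedded. On the tube put $s=|v|/r$ and

$$g(w)=6\,\omega(\theta)\,[a(s)\,v/r+k(s)\,\tau].$$

The three functions interpolate linearly between the following values:

* $\omega=1$ on $[-1,T-1]$ and $\omega(-2)=\omega(T)=0$;
* $a=1$ on $[0,2]$ and $a=0$ on $[3,4]$;
* $k=-1$ on $[0,1]$, $k=1$ on $[2,3]$ and $k(4)=0$.

The stated bounds on $g$ follow. By Lemma 1 it suffices to consider points off the tube and points with $\theta\le T-1$. Off the tube, $|w|\ge r$.

For $\theta\le1$ the curve is the line $\theta v_*$. If $s\ge1$, the normal part of $w+g(w)$ has length at least $r$. If $s\le1$, its tangential part is $\theta-6\omega\le-1$.

For $\theta\ge1$ we have $\frac12\le|w|\le5$ and $0\le\langle w,\tau\rangle\le4$. The tangential part is at most $-2$ for $s\le1$, and at least $6$ for $2\le s\le3$. The normal part has length at least $1$ for $1\le s\le2$. Finally, $|w+g(w)|\ge|w|$ for $s\ge3$. ∎

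## 4. Proper Solutions and Lower Bounds

**Theorem 2.** *The following bounds hold even for problems that have a proper solution of $CMVVI(F,K)$.*

i) *If $n\ge\varepsilon^{-2}$, then $Q(n,\varepsilon)\ge c\,\varepsilon^{-2l}$.*

ii) *For every $\eta>0$ there are $n_0$ and $\varepsilon_0$, depending only on $\eta,C,e$, such that*

$$Q(n,\varepsilon)\ge\varepsilon^{-2(l-1)+\eta}\min\{n,\varepsilon^{-2}\},\qquad n\ge n_0,\ \varepsilon\le\varepsilon_0.$$

The main step is to construct operators for which very close weights have well separated Minty solutions.

**Definition 4.** *Let $t_j=j/J$, $0<\beta\le\frac12$ and $\delta=\beta^2/(64J)$. A $(J,\beta)$-family consists of a compact convex set $U$ of diameter at most $4$, points $u_1,\dots,u_J\in U$ at mutual distances at least $\beta$, and maps $G,H$ with norms and Lipschitz constants $O(\beta^{-4})$, such that for all $j$ and $u\in U$*

$$\langle G(u)+t_jH(u),u-u_j\rangle\ge\begin{cases}\delta,&|u-u_j|\ge\beta/4,\\0,&\text{otherwise.}\end{cases}\tag{3}$$

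*Example 1.* Let $U$ be the ball of radius $2$ in $\mathbb C^J=\mathbb R^{2J}$, and define

$$(G(u)+tH(u))_a=\big(J^{-1}+\mathrm i(t-t_a)\big)u^{(a)}-J^{-1},\qquad a=1,\dots,J,$$

where $u^{(a)}$ is the $a$-th coordinate. For $t=t_j$ the zero is $u_j=\big(1/(1+\mathrm i(j-a))\big)_a$. These points lie in $U$ and are at least $1/\sqrt2$ apart. The left side of (3) equals $|u-u_j|^2/J$. So this is a $(J,\frac12)$-family.

In fixed dimension almost as much can be achieved. The points below imitate fractal vertical curves in the Heisenberg group (cf. [2]).

**Lemma 3.** *For every $a>0$ there is a dimension in which, for all $J\ge2$, a $(J,\beta)$-family exists with $\beta\ge cJ^{-a}$. The constants depend only on $a$.*

*Proof. Step 1: the points.* Fix an integer $B\ge2$ with $B^a\ge100$, and let $M=\lceil\log_BJ\rceil$. On

$$U=\{(x,s)\in\mathbb R^B\times\mathbb R\mid\|x\|_1\le\tfrac14,\ |s|\le\tfrac14\}$$

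consider the antisymmetric biaffine function

$$\omega\big((x,s),(x',s')\big)=\frac1B\Big(\sum_{i,j}\operatorname{sgn}(i-j)\,x_ix'_j+s-s'\Big).$$

It is $1$-Lipschitz in each argument, and $\operatorname{diam}U\le1$, so $|\omega|\le1$. The identity $\langle H(y),y-u\rangle=\omega(u,y)$ defines an affine map $H$.

To a word $k\in\{1,\dots,B\}^M$ associate the point

$$x=\sum_i10^{-i}\mathbf e_{k_i},\qquad s=\sum_{i<j}10^{-i-j}\operatorname{sgn}(k_i-k_j),$$

where $\mathbf e_1,\dots,\mathbf e_B$ is the standard basis. For two words $k,k'$, the value of $B\omega$ is $\sum_i10^{-2i}\operatorname{sgn}(k_i-k'_i)$ plus

$$\sum_{i<j}10^{-i-j}\big[\operatorname{sgn}(k_i-k'_j)+\operatorname{sgn}(k_j-k'_i)+\operatorname{sgn}(k_i-k_j)-\operatorname{sgn}(k'_i-k'_j)\big].$$

The bracket vanishes when $k_i=k'_i$. If the words first differ at $i_0$, the terms other than $10^{-2i_0}\operatorname{sgn}(k_{i_0}-k'_{i_0})$ total at most $(\frac1{99}+\frac{400}{891})10^{-2i_0}<\frac12\,10^{-2i_0}$ in absolute value. The first $J$ words in lexicographic order therefore give points with

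$$\omega(u_j,u_k)\ge\beta:=100^{-M}/(2B),\qquad j>k.\tag{4}$$

In particular $|u_j-u_k|\ge\beta\ge cJ^{-a}$.

*Step 2: a local choice of $G$.* Put $\rho=\beta^2/108$ and fix $y_0\in U$. We find $\tau\in[0,1]$ and a vector $\xi$, $|\xi|\le2/\rho$, such that $G=\xi-\tau H$ satisfies (3) on $U\cap B(y_0,\rho)$. The left side of (3) at $y$ is then

$$(t_j-\tau)\,\omega(u_j,y)+\langle\xi,y-u_j\rangle.\tag{5}$$

If $|y_0-u_k|\le\beta/8$ for some $k$, take $\tau=t_k$ and $\xi=0$. Then $|y-u_k|<\beta/4$. Expression (5) is zero for $j=k$ and, by (4), at least $3\beta/(4J)$ otherwise.

Assume now that $|y_0-u_k|>\beta/8$ for all $k$. For a probability distribution $p$ on the indices put

$$\bar u_p=\mathbb E_pu_j,\qquad D(p)=\min_{\tau'}\mathbb E_p|t_j-\tau'|.$$

The minimum is attained at a median. Let $\mathcal P$ be the set of $p$ with $|\bar u_p-y_0|\le2\rho$. Choose $p_0\in\mathcal P$ minimizing $D$, and let $\tau$ be a median of $t_j$ under $p_0$. If $\mathcal P$ is empty, take $\tau=0$.

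Let $p\in\mathcal P$ and $D=D(p)$. Since $1-p_k\ge|\bar u_p-u_k|\ge\beta/16$ for all $k$, we have

$$D\ge\beta/(16J).\tag{6}$$

Let $\tau'$ be a median for $p$, and suppose $\tau'\ge\tau$; the other case is symmetric. Draw $j$ from $p$ and $k$ from $p_0$ independently, and let $\pi=\Pr(j\le k)$. By (4),

$$4\rho\ge\omega(\bar u_p,\bar u_{p_0})\ge\beta-2\pi,$$

so $\pi\ge\beta/4$. When $j\le k$ we have $\tau'-\tau\le|t_j-\tau'|+|t_k-\tau|$. Hence $\pi(\tau'-\tau)\le2D$, and

$$\mathbb E_p|t_j-\tau|\le9D/\beta.\tag{7}$$

By the minimax theorem, some admissible $\xi$ makes (5) at least $\delta$ for all $j$ and $y\in U\cap B(y_0,\rho)$, provided that every distribution on such pairs $(j,y)$ satisfies

$$\mathbb E\,(t_j-\tau)\omega(u_j,y)+\frac2\rho\,|\mathbb E(y-u_j)|\ge\delta.\tag{8}$$

Let $p$ be the law of $j$. If $p\notin\mathcal P$, the two terms are at least $-1$ and $2$. If $p\in\mathcal P$, let $j'$ be an independent copy of $j$. Antisymmetry and (4) give

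$$\mathbb E\,(t_j-\tau)\omega(u_j,\bar u_p)=\tfrac12\,\mathbb E\,(t_j-t_{j'})\omega(u_j,u_{j'})\ge\beta D/2.$$

Since $|y-\bar u_p|\le3\rho$, replacing $\bar u_p$ by $y$ costs at most $27\rho D/\beta=\beta D/4$, by (7). Now (6) yields (8).

*Step 3: gluing.* Condition (3) is convex in $G(u)$. Take $y_0$ in a maximal $\rho/2$-separated subset of $U$, and combine the local choices with weights proportional to $(\rho-|u-y_0|)_+$. The overlap is bounded in terms of $B$, so $G$ has norm and Lipschitz constant $O(\rho^{-2})=O(\beta^{-4})$. ∎

*Proof of Theorem 2.* Take a $(J,\beta)$-family and an integer $1\le S\le J$. We construct $J^d$ candidate solutions, each of which takes about $S$ queries to test. Put $h=\sqrt\delta/2$ and $\kappa=h/40$. Let $g$ be given by Lemma 2 with $T$ a large constant multiple of $J^l$. The feasible set consists of the points

$$(u,z,w)\in K=U^d\times[-h,h]^S\times\{w\in E\mid|w|\le1\}.$$

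*The first block.* For $t\in\mathbb R^d$ put $A_t(u)=(G(u^i)+t^iH(u^i))_{i=1}^d$. Each $k\in\{1,\dots,J\}^d$ determines $t_k\in[0,1]^d$ and $u_k\in U^d$. Let $\chi_k(u)$ decrease linearly from $1$ to $0$ as $\max_i|u^i-u_k^i|$ goes from $\beta/4$ to $\beta/2$. At most one $\chi_k(u)$ is positive. By (3), $\langle A_{t_k}(u),u-u_k\rangle$ is nonnegative, and it is at least $\delta$ if $\chi_k(u)<1$.

*The second block.* This is a Lipschitz form of the classical device of revealing one sign at a time [14]. For each $k$ choose independent uniform signs $s^k\in\{\pm1\}^S$. Define

$$m_0^k=0,\qquad m_i^k(z)=\max_{j\le i}\min\{1,\,1-s_j^kz_j/h\},\qquad B_k(z)_i=-h\,s_i^k\,(m_i^k-m_{i-1}^k).$$

The nonzero increments of $m^k$ are differences of consecutive record values. Hence the continuous piecewise affine map $B_k$ is $2$-Lipschitz. Its $\ell_1$ norm is at most $h$. For $z,z'$ in the cube,

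$$\langle B_k(z),z-z'\rangle\ge-2h^2,\qquad\langle B_k(z),z-hs^k\rangle\ge h^2\sum_i(m_i^k-m^k_{i-1})m_i^k\ge\frac{h^2}2(m_S^k)^2.\tag{9}$$

*The operator.* Choose $k^*$ uniformly and independently. Put $\chi=\chi_{k^*}(u)\min\{1,2(1-m_S^{k^*}(z))\}$ and

$$F_t(u,z,w)=\Big(A_t(u),\ \sum_k\chi_k(u)B_k(z),\ w+(1-\chi)\,\kappa\,g(w/\kappa)\Big).$$

Choose affine coordinates $t$ on $\Lambda$ in which $[0,1]^d$ lies in its relative interior. Since $F_t$ is affine in $t$, it equals $\lambda^\top F$ for a matrix-valued map $F$. Its norm and Lipschitz constant are $O(\beta^{-4}/r)$, and $\operatorname{diam}K=O(1)$.

The point $x^*=(u_{k^*},hs^{k^*},0)$ solves $MVI(F_{t_{k^*}},K)$. Indeed, the third block contributes at least $-120\kappa^2\ge-h^2/8$, and at least $0$ if $\chi=1$. If $\chi_{k^*}(u)<1$, the first two blocks contribute at least $\delta-2h^2=2h^2$. If $\chi_{k^*}(u)=1$, then by (9) they contribute at least $0$, and at least $h^2/8$ when $\chi<1$. By Proposition 1, $x^*$ is a proper solution.

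*The queries.* Let an algorithm make $q\le SJ^d/20$ queries. First run it with $\chi$ replaced by $0$; this run is independent of $k^*$. An answer involves at most one $k$, and only the signs up to the first $i$ with $s_i^kz_i\le0$. Each fresh sign ends this list with probability at least $1/2$. Thus at most $2q$ signs are revealed in expectation.

A query with $\chi>0$ reveals all of $s^{k^*}$. This has probability at most $2q/(SJ^d)\le1/10$, and otherwise the run coincides with the true one. Together with Lemma 2, this shows that with probability at least $4/5$ the third block has norm at least $\kappa r$ at the output.

That block does not depend on the weight. If $|w|\le\frac12$, moving $w$ by $\frac12$ shows that the gap is at least $\kappa r/2$. Otherwise the block equals $w$, and the gap is at least $\frac14$. After normalization the gap is at least

$$c\,\beta^5r^2J^{-1/2}.\tag{10}$$

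For i), use Example 1, a constant $r$, and $S=J=\lfloor c'\varepsilon^{-2}\rfloor$. For small $c'$, (10) exceeds $\varepsilon$, and the dimension $(2d+1)J+O(\log J)$ is at most $\varepsilon^{-2}$.

For ii), use Lemma 3 with $r=J^{-a}$, $J=\lfloor\varepsilon^{-2/(1+15a)}\rfloor$ and $S=\min\{J,\lfloor n/2\rfloor\}$. Again (10) exceeds $\varepsilon$. The first and third blocks have bounded dimension, so $K$ fits into $\mathbb R^n$ for $n\ge n_0$. For small $a$, the bound $SJ^d/20$ gives the assertion. ∎

## 5. Bicriteria Optimization

Now let $l=2$ and $F=f'$, and let a query return both $f$ and $f'$. Write $Q_{\rm Jac}(n,\varepsilon)$ for the quantity of Definition 3 on this class. Here an $\varepsilon$-solution is an approximate Pareto critical point.

**Theorem 3.** *For $l=2$ there is an absolute constant $c$ such that*

$$Q_{\rm Jac}(n,\varepsilon)\le\big(n\log(1/\varepsilon)\big)^c\,\varepsilon^{-1}.$$

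The cuts in Theorem 1 serve only weights within $O(\varepsilon^2)$ of each other. We construct cuts from function values that serve much longer intervals of weights.

Parametrize $\Lambda$ affinely by $\lambda(t)$, $t\in[0,1]$, and put $\varphi_t=\lambda(t)^\top f$ for all real $t$. Let $x^*$ solve the Minty inequality for $\varphi_*:=\varphi_{t^*}$, $t^*\in[0,1]$. We may assume that $K$ has interior points and that $f$ vanishes at a point of $K$. Then $|\varphi_t|\le1$ on $K$ for $t\in[0,1]$, and $t\mapsto\varphi_t(y)$ has slope in $[-2,2]$. Put

$$\delta=\varepsilon^2/8,\quad L=\log(1/\delta),\quad N=\lceil nL\rceil,\quad\rho=N^{-4},\quad K^*=x^*+\delta^2(K-x^*).$$

Terms $o(1)$ tend to zero with $\varepsilon$, uniformly in $n$.

If $y$ is not an $\varepsilon$-solution, then $f'(y)$ determines a point $y'\in K$ with $\langle\varphi_t'(y),y'-y\rangle<-\varepsilon$ for all $t\in[0,1]$. The point $y^+=y+\varepsilon(y'-y)$ satisfies

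$$\varphi_t(y^+)\le\varphi_t(y)-4\delta,\qquad t\in[0,1].\tag{11}$$

For $z\in K$ and $A\ge\delta$ define

$$g(y)=\log\Big(1+\frac{(\varphi_*(y)-\varphi_*(z))_+}A\Big),\qquad\Gamma(y)=\int_{\delta^2}^{1-\delta^2}g(z+s(y-z))\,\frac{ds}{s(1-s)}.\tag{12}$$

Then $0\le g\le2L$ and $0\le\Gamma\le8L^2$. Given a convex body $S\subseteq K$, use the coordinates of Proposition 2 and put $B_S=B(0,1/(2n))$. With $\xi$ uniform in the unit ball and $\zeta$ uniform on the unit sphere, define for $y\in B_S$

$$a(y)=\frac n\rho\,\mathbb E[\Gamma(y+\rho\zeta)\,\zeta],\qquad\mu(y)=\mathbb Eg(y+\rho\xi)-n\,\mathbb E[\Gamma(y+\rho\zeta)-\Gamma(y+\rho\xi)].$$

Cuts obtained by twice smoothing a logarithm are due to Lee and Valiant [13], who treated star-convex functions. The integral in (12) allows us to work with the Minty inequality alone.

**Lemma 4.**

i) *$\langle a(y),y-x\rangle\ge\mu(y)-o(1)$ for all $y\in B_S$ and $x\in K^*$.*

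ii) *The means of $\mu$ and $g$ over $B_S$ differ by $o(1)$.*

*Proof.* The function $g$ is a nondecreasing $1/\delta$-Lipschitz function of $\varphi_*$. By uniform approximation we may compute as if it were continuously differentiable. The Minty inequality gives $Dg(Y)[Y-x]\ge-\delta$ for $Y\in K$ and $x\in K^*$. With $Y_s=z+s(y-z)$ we have $y-x=(Y_s-x)+(1-s)(y-z)$. Hence, for every $y\in K$,

$$D\Gamma(y)[y-x]=\int_{\delta^2}^{1-\delta^2}Dg(Y_s)[Y_s-x]\frac{ds}{1-s}+g(Y_{1-\delta^2})-g(Y_{\delta^2})\ge g(y)-2\delta L-2\delta.$$

Averaging over a ball of radius $\rho$ and applying the divergence theorem gives i).

A translation of length at most $\rho$ changes the uniform distribution on $B_S$ by at most $2n^2\rho$ in total variation. So the difference in ii) is $O(n^3L^2\rho)=o(1)$. ∎

Both $a(y)$ and $\mu(y)$ are expectations of linear combinations of values of $g$ at three random points of $K$. The coefficients are $O(N^5)$, and the law of the points does not depend on $g$. We call such a triple of points a *sample* for $y$.

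*Proof of Theorem 3. The algorithm.* We keep a pool of evaluated points, initially one, and its concave envelope

$$m(t)=\min\{\varphi_t(y)\mid y\text{ in the pool}\}.$$

We also keep a partition of $[0,1]$ into dyadic intervals $W$, each with a convex body $S_W$. Initially $W=[0,1]$ and $S_W=K$. The coordinates of Proposition 2 are chosen once for each body.

Put $P=N^7$. Let $t_W$ be the midpoint of $W$, let $W^+$ be the concentric interval of length $P|W|$, and let $\ell_W$ be the chord of $m$ over $W^+$. Call $W$ *flat* if $m-\ell_W\le\delta$ on $W^+$. With $k$ a sufficiently large fixed power of $N$, a round has three steps.

1. For each $W$, let $z$ minimize $\varphi_{t_W}$ in the pool at the start of the round. Draw $y_1,\dots,y_k$ uniformly in $B_{S_W}$. Stop if one is an $\varepsilon$-solution. Otherwise evaluate $f$ at each $y_j^+$ and at $k$ samples for each $y_j$.
2. Add all these points to the pool and update $m$. Halve each interval that is not flat. Both halves inherit its body.
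3. For each interval not halved, put $\Delta_t(y)=\varphi_t(y)-\ell_W(t)+\delta$. Compute sample estimates $\hat a_j,\hat\mu_j$ of $a(y_j),\mu(y_j)$, using
$$\hat g(y)=\log^+\big(\Delta_{t_W}(y)/\Delta_{t_W}(z)\big)$$
in place of $g$. If some $\hat\mu_j\ge1/20$, replace $S_W$ by $\{x\in S_W\mid\langle\hat a_j,y_j-x\rangle\ge0\}$.

*The number of intervals.* If an interval of length $h$ is not flat, the slope of $m$ drops by at least $\delta/(Ph)$ across $W^+$. The total drop is at most $4$, and enlarged intervals of one length overlap at most $P+1$ times. So at most $\min\{1/h,\,8P^2h/\delta\}$ intervals of length $h$ are halved in a round. Summing over dyadic $h$, each round creates $O(P/\varepsilon)$ intervals. It therefore suffices to prove that $O(N^2)$ rounds are enough with probability at least $2/3$.

*The sampling errors.* Follow a nested sequence of intervals containing $t^*$, and write $W,S$ for the current interval and body. Let $M$ be a median of $\varphi_*$ on $B_S$. In each round, conditionally on the past, the following statements hold with probability at least $1-2^{-N}$, simultaneously for all $A\in[\delta,3]$:

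* the estimates formed with $g$ are within $O(N^{-2})$ of $a(y_j)$ and $\mu(y_j)$;
* the average of the $\mu(y_j)$ is within $O(N^{-2})$ of the mean of $\mu$ over $B_S$;
* some $y_j$ satisfies $\varphi_*(y_j)\le M$.

This follows from Hoeffding's inequality and a net of mesh $1/P$ for $\log A$, because $g$ is $1$-Lipschitz in $\log A$. We assume these statements for all $O(N^2)$ rounds.

*The cuts are valid.* For a pool point $y$, the affine function $t\mapsto\Delta_t(y)$ is at least $\delta$ on $W^+$. Its values at $t_W$ and $t^*$ therefore have ratio $1+O(1/P)$. If $W$ is flat, then $A:=\Delta_{t^*}(z)\in[\delta,3]$. For this $A$ we have $g=\log^+(\Delta_{t^*}/A)$ on the pool, and so $\hat g=g+O(1/P)$ there.

Thus $\hat a_j$ and $\hat\mu_j$ have errors $O(N^{-2})$. Since $|y_j-x|\le n+1$ on $S$, Lemma 4 shows inductively that every cut satisfies

$$\langle\hat a_j,y_j-x\rangle\ge\tfrac1{20}-o(1)>0,\qquad x\in K^*.$$

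Hence $K^*\subseteq S$ throughout. The removed part contains

$$y_j+\big(1-\tfrac1{2n}\big)\{x\in S\mid\langle\hat a_j,x\rangle>0\},$$

which has at least a sixth of the volume of $S$. So there are $O(nL)$ cuts.

*Cuts occur often.* The interval $W$ is halved $O(N)$ times, since it is flat when $P|W|\le\delta$. Set aside the first round, the rounds with a halving, and those following a halving or a cut. These number $O(N)$.

At the start of any other round, $W$ is flat, and (11) gives $D:=M-m(t^*)\ge4\delta$. The affine function $\varphi_t(z)-\ell_W(t)$ is then nonnegative on $W^+$ and at most $\delta$ at $t_W$. Hence

$$\varphi_*(z)\le m(t^*)+2\delta\le M-D/2.$$

Suppose that $M-m(t^*)\le2D$ after the update. Flatness gives $A\le\frac32D+2\delta\le2D$. Consequently $g\ge\log\frac54$ on at least half of $B_S$. By Lemma 4 ii), some $\hat\mu_j$ exceeds $1/20$, and a cut is made.

Thus each such round either cuts $S$ or doubles $D$. While $S$ is unchanged, $D$ is nondecreasing and at most $1$, so it doubles $O(L)$ times. The algorithm therefore stops within $O(nL^2+N)=O(N^2)$ rounds. ∎

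**Theorem 4.** *Let $l=2$. Then $Q_{\rm Jac}(n,\varepsilon)\ge c'\varepsilon^{-1}$ for $n\ge c\log(1/\varepsilon)$. For every $\eta>0$ there is a fixed dimension in which $Q_{\rm Jac}(n,\varepsilon)\ge\varepsilon^{-1+\eta}$ for all small $\varepsilon$. Both bounds hold for problems with a proper solution.*

*Proof.* Use the surface of Sec. 3. Let $K$ consist of the pairs $(u,w)$ with $0\le u\le T$, $w\in\mathbb R\times E$ and $|w|\le10T$. Write $\mathbf e_0=(1,0)\in\mathbb R\times E$. For $w=\gamma(\nu,\theta)+v$ in the tube, put

$$\pi=\frac{|v|^2+(\nu-u)^2}{(rR)^2},\qquad V(u,w)=(\theta+1)_+^2\,(1-\pi)_+^2.$$

Put $V=0$ off the tube, and everywhere if the tube is not embedded. Away from the end $\theta=T$, the gradient of $V$ is $O(R/r)$ and locally $O(r^{-2})$-Lipschitz. On the support of $V$ we have $|w-u\mathbf e_0|\le2R$.

*Step 1: a function without critical points.* We claim that $\Phi=\frac12|w-u\mathbf e_0|^2-V$ satisfies

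$$|\nabla_w\Phi|\ge r\tag{13}$$

away from that end. Where $V=0$ the gradient is $w-u\mathbf e_0$, and (13) holds because $V>0$ whenever $|w-u\mathbf e_0|<r$. So assume $V>0$.

For $\theta\le1$ the surface is flat. The component of the gradient orthogonal to $v_*$ is a multiple, at least $1$, of $(\nu-u)\mathbf e_0+v$. Its length is at least $r$ if $\pi\ge\frac14$. If $\pi\le\frac14$, then $\partial_\theta\Phi\le\theta-\frac98(\theta+1)\le-1$.

Let $\theta\ge1$ and suppose that (13) fails. Vary $\nu$ or $\theta$ while transporting $v$ parallel in the normal bundle, so that $|v|$ is constant. The resulting velocities $X_\nu,X_\theta$ of $w$ have length $O(R)$. They differ from $\partial_\nu\gamma,\partial_\theta\gamma$ by combinations of these two vectors with coefficients $O(r)$. Moreover,

$$\langle w-u\mathbf e_0,\partial_\nu\gamma\rangle=\nu-u,\qquad\langle w-u\mathbf e_0,\partial_\theta\gamma\rangle=\theta.$$

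Differentiating $\Phi$ in normal directions gives $(1-\pi)|v|/(rR)=O(r)$. Differentiating along $X_\nu$ gives $(1-\pi)|\nu-u|/(rR)=O(r^2)$. Hence $(1-\pi)\sqrt\pi=O(r)$, so $\pi$ is within $O(r)$ of $0$ or $1$. The derivative along $X_\theta$ is

$$\theta-2(\theta+1)(1-\pi)^2-4(\theta+1)^2(1-\pi)\pi/R+O(rR).$$

It thus equals $-\theta-2+O(rR)$ or $\theta+O(rR)$. It must also be $O(rR)$, which is impossible for small $r$, since $\theta\ge R/4$. This proves (13).

*Step 2: the objectives.* Choose $u^*$ uniformly in $(0,T)$. Let $\chi$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. With $M=c/r$ for a large constant $c$, define $f$ by

$$\varphi_t(u,w)=\tfrac12u^2-tTu+\tfrac12|w-u\mathbf e_0|^2-\chi\Big(\frac{|u-u^*|}{MR}\Big)V(u,w).$$

The last term vanishes near $\theta=T$ and obeys the same derivative bounds as $V$. So $\varphi_t'$ is $O(r^{-2})$-Lipschitz and bounded by $O(T/r)$ on $K$.

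Take $t^*=u^*/T$ and $x^*=(u^*,u^*\mathbf e_0)$. At $y=(u,w)$, the quadratic part contributes $(u-u^*)^2+|w-u\mathbf e_0|^2$ to $\langle\varphi'_{t^*}(y),y-x^*\rangle$. On the support of the last term, $R\le|u-u^*|/M$ and $|y-x^*|=O(|u-u^*|)$. Its contribution is therefore $O((u-u^*)^2/(Mr))$, which is dominated by the quadratic part. Thus $x^*$ is a proper solution.

*Step 3: the queries.* Run an algorithm for $q$ queries with $\chi$ replaced by $1$. This oracle is local and independent of $u^*$. An answer can differ from the true one only if $|\nu-u|\le rR$ and $|u-u^*|\le2MR$. On the event of Lemma 1, the values of $u^*$ for which this occurs have measure $O(Mq)$, and all queries in the tube have $\theta=O(q)$.

For $q\le c'rT$, the true run therefore ends, with probability at least $4/5$, at a point where $|\nabla_w\varphi_t|\ge r$ for all $t$. If $|w|\le9T$, its gap is at least $rT$. Otherwise $w$ is off the tube, and moving it to $u\mathbf e_0$ gives a larger gap.

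Normalization divides values by $O(T^2/r^2)$, leaving a gap of at least $c'r^3/T$. We may thus take $T$ of order $r^3/\varepsilon$ and $q$ of order $r^4/\varepsilon$. A constant $r$ gives the first assertion. For $0<\eta<1$, the choice $r=\varepsilon^{\eta/5}$ gives the second. ∎

## 6. Scalarization: Closing Remarks

*Remark 1.* By Theorems 1 and 2, $\sup_nQ(n,\varepsilon)$ has exact order $\varepsilon^{-2l}$. Each further criterion costs a factor $\varepsilon^{-2}$. If factors depending on $n$ and logarithmic factors are allowed, the best exponent valid in all dimensions is $2(l-1)$. Assuming a proper solution improves neither exponent.

*Remark 2.* For two criteria and bounds polynomial in $n$, the optimal exponent is $2$ for general operators and $1$ for Jacobians with access to function values. In the scalar case both problems admit bounds polylogarithmic in $1/\varepsilon$ [1], so this difference of exponents appears only for vector problems. We have not determined the exponent for Jacobians with $l\ge3$, or the exponents in each small dimension.

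*Remark 3.* The algorithms use only the existence of a convexified Minty solution. They return an approximate Stampacchia solution, which need not be close to that Minty solution or be efficient.
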